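# Gradient Descent Finds Global Minima of Deep ResNets at Width Polylogarithmic in the Kernel Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Du, Lee, Li, Wang and Zhai proved that gradient descent trains a ResNet to zero loss when its width is polynomial in the sample size $n$, the depth $H$ and the inverse least eigenvalue of a Gram matrix. For activations such as softplus in fixed input dimension, this width is superpolynomial in $n$ on every data set. We prove a label-dependent convergence theorem for the same network and algorithm. Let $\lambda$ be the least eigenvalue of the first-layer covariance matrix. For smooth targets in fixed dimension, width $n\,\mathrm{polylog}(nH/\lambda)$ suffices, provided the initial output weights are scaled down by a polylogarithmic factor. For softplus this width is polynomial in $n$, $\log H$ and the logarithm of the inverse data separation. With the original initialization and arbitrary labels, the theorem gives width $\tilde O(n^2/\lambda^2)$, and $\tilde O(1/\lambda)$ for fixed $n$. The proof replaces stability of the Gram matrix by a Gaussian tube inequality.

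## 1 Introduction

Why does gradient descent from random weights fit the training set of a deep network? The usual answer is that, at large width, a Gram matrix of the inputs starts out positive definite and hardly changes. Du et al. (2019) made this rigorous for ResNets. Their main result, Theorem 6.1, gives linear convergence with probability $1-\delta$ if

$$m\gtrsim\max\Big\{\frac{n^4}{\lambda_0^4H^6},\ \frac{n^2}{\lambda_0^2H^2},\ \frac n\delta,\ \frac{n^2\log(Hn/\delta)}{\lambda_0^2}\Big\},\qquad \eta\lesssim\frac{\lambda_0H^2}{n^2}.\tag{1}$$

Here $m$ is the width, $\eta$ is the step size, and $\lambda_0=O(H^{-2})$ is the least eigenvalue of the limiting Gram matrix of the last hidden layer.

Much of the cost of (1) is hidden in $\lambda_0$. For softplus in fixed dimension it decays faster than every power of $n$, however the inputs are placed (Proposition 7.2). Lowering the exponents in (1) therefore cannot give polynomial width. We keep the architecture, the loss and the algorithm, with all layers trained at one step size, and prove the following.

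- With the original initialization and arbitrary bounded labels, width $\tilde O(n^2/\lambda^2)$ and a step size of order $1/n$ suffice. For fixed $n$ the width is $\tilde O(1/\lambda)$. Depth enters only through $\log H$.
- In fixed dimension, width $n\,\mathrm{polylog}(nH/\lambda)$ suffices when the labels come from a two-layer network with bounded weights. For softplus this covers every even real-analytic target, and every real-analytic target once a bias coordinate is added. This improves the dependence on the eigenvalue exponentially.
- In any dimension, width $n^2\,\mathrm{polylog}(nH/\lambda)$ suffices for a centered random teacher network of fixed size.

The last two results need smaller initial output weights than those of Du et al. The usual fan-in scaling is allowed, as is the zero output layer of Fixup (Zhang et al., 2019). The hidden layers keep their original distribution. We also use a quantitative form of analyticity. Our $\lambda$ and their $\lambda_0$ belong to different kernels, and both are positive when no two inputs are parallel.

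### 1.1 Organization

Section 2 reviews earlier work, Section 3 fixes the setting, and Section 4 explains the method. Section 5 treats arbitrary labels. Section 6 states the general theorem, and Section 7 derives the polylogarithmic bounds. Section 8 lists open problems. Proofs are in the appendix.

## 2 Related Works

One line of work lowers the exponent of $n$. Huang and Yau (2020) obtained cubic width for fully connected networks, and Li, Luo and Yip (2020) did so for ResNets. Gulcu (2019) reports linear width for ResNets with a fixed output layer, through estimates that also involve the norm of the data matrix and a least eigenvalue. Oymak and Soltanolkotabi (2020) and Song et al. (2021) give quadratic and subquadratic bounds for shallow networks. Liu, Zhu and Belkin (2022) give a general argument based on the Hessian. These proofs compare the change of a Jacobian or Gram matrix with its smallest singular value, so their widths are polynomial in the inverse of that value.

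Nguyen and Mondelli (2020) and Nguyen (2021) need only one layer of width $n$, but they then tune the initial scales of the layers to the conditioning of the features. We borrow from Nguyen (2021) the use of the output-layer gradient alone. Our first path-length estimate is the standard one, as in Oymak and Soltanolkotabi (2019).

A second line uses the labels. Arora et al. (2019) and Marreddy and Liu (2026) prove label-dependent rates, still at widths polynomial in the inverse eigenvalue. Ji and Telgarsky (2020) reach polylogarithmic width for logistic classification with a margin, where real labels need not be interpolated. We know of no earlier guarantee of zero square loss, with standard hidden weights, at width polylogarithmic in $1/\lambda$.

Closest in spirit is Tsipory et al. (2026), who transfer an exponential tail bound from initialization to Langevin dynamics by a change of measure. Their argument needs injected noise, leaves a positive loss floor for deep networks, and requires width polynomial in $1/\lambda$.

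Our tube inequality combines several known ideas. Bounding tubes by slicing and Bézout's theorem is classical (Lotz, 2012; Basu and Lerario, 2021). The expansion over random spheres is modeled on the Gaussian kinematic formula (Taylor, 2006). Bounding volumes through local Taylor polynomials is due to Yomdin (1987). The use of truncated moments follows the small-ball method (Koltchinskii and Mendelson, 2015).

## 3 Preliminaries

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean norm of any array and $\|\cdot\|_2$ for the operator norm. The closed ball is $\mathbb B(w,\rho)$, and $\gamma$ is the standard Gaussian measure. Constants $c,C>0$ may change between lines. Unless stated otherwise, they depend only on the activation and on the label bound $Y$ below.

### 3.2 Activation Function

**Condition 3.1.** The function $\sigma:\mathbb R\to\mathbb R$ is not a polynomial. For some $s\in(0,1)$ it extends holomorphically to $\{z:|\mathrm{Im}\,z|<s(1+|\mathrm{Re}\,z|)\}$, with $|\sigma'|\le1/s$ there.

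Softplus $\log(1+e^z)$, sigmoid, tanh, SiLU and GELU satisfy this condition. By Cauchy's estimates, every derivative of positive order is bounded on $\mathbb R$.

### 3.3 Problem Setup

The inputs $x_1,\dots,x_n\in\mathbb R^d$ are unit vectors, with $n\ge2$ and separation $\Delta=\min_{i\ne j}\mathrm{dist}(x_i,\mathbb Rx_j)>0$. The labels satisfy $|y_i|\le Y$. The ResNet of Du et al. is

$$x^{(1)}=\sqrt{\tfrac{c_\sigma}m}\,\sigma(W^{(1)}x),\qquad x^{(h)}=x^{(h-1)}+\frac{c_{res}}{H\sqrt m}\sigma(W^{(h)}x^{(h-1)}),\qquad f(\theta,x)=a^\top x^{(H)},$$

where $2\le h\le H$, $0<c_{res}<1$ and $c_\sigma^{-1}=\mathbb E_{z\sim N(0,1)}\sigma(z)^2$. Write $W=(W^{(1)},\dots,W^{(H)})$ and $\theta=(W,a)$.

The initial entries are independent. Those of $W$ are $N(0,1)$, and those of $a$ are $N(0,\kappa^2)$ with $0\le\kappa\le1$. **The original initialization is $\kappa=1$.** Fix $\delta\in(0,1/2)$. We minimize $L(\theta)=\frac12\sum_i(f(\theta,x_i)-y_i)^2$ by

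$$\theta(k+1)=\theta(k)-\eta\nabla L(\theta(k)),\qquad 0<\eta\le\frac{c}{n\sqrt{\log(1/\delta)}}.\tag{2}$$

Let $\phi(w)=(\sigma(w^\top x_i))_{i\le n}$ and $g_v(w)=\langle v,\phi(w)\rangle$. For independent $w,w'\sim N(0,I_d)$, put

$$\xi=\frac{\phi(w)-\phi(w')}{\sqrt2},\qquad K=\mathbb E\,\xi\xi^\top,\qquad\lambda=\lambda_{\min}(K).$$

Appendix D shows that $\lambda>0$. All logarithmic factors are powers of

$$\ell=\log(mnH/\delta)+\log(10+1/\lambda).$$

Finally, $\Phi(W)\in\mathbb R^{n\times m}$ is the matrix with rows $x_i^{(H)}$, and $r=\Phi a-y$ is the residual.

## 4 Technique Overview

Since $\nabla_aL=\Phi^\top r$, we need a lower bound on $\|\Phi(W)^\top v\|$ near $W(0)$, and a bound on the distance traveled. At our widths, the sampling error of $\Phi\Phi^\top$ and its change during training may both be far larger than $\lambda$. Matrix perturbation is therefore unavailable.

**From initialization to a ball.** For a fixed $v$, the skip connections give a lower bound on $\|\Phi(W(0))^\top v\|$ that fails with exponentially small probability. A set of tiny measure can still pass close to every point. We show that this cannot happen for sublevel sets of a function that is analytic along most complex Gaussian directions. The ResNet has this property at every depth. The lower bound then extends to a ball whose radius can be as large as $\sqrt m$ divided by logarithms.

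**Length of the trajectory.** In continuous time, $\frac{d}{dt}\frac12\|a\|^2=-2L-\langle r,y\rangle$. If $|\langle r,y\rangle|\le R\|\nabla L\|$ and the path has length $\Pi$, then $\int L\,dt\lesssim\|a(0)\|^2+R\Pi$. By Cauchy–Schwarz, the squared length up to time $T$ is at most $\log(1+T)\,(L(0)+\int L\,dt)$. The least eigenvalue only determines a time $T$ after which the remaining path is negligible, so it enters through a logarithm.

## 5 Warm Up: Convergence Result for Arbitrary Labels

Let $\Lambda=\sup_{v\neq0}\mathbb E\langle v,\xi\rangle^4/(v^\top Kv)^2$ be the kurtosis of the first-layer features.

**Theorem 5.1 (Arbitrary labels).** Let $\kappa\in[0,1]$ and $m\ge\ell^C\Lambda n/\lambda$. With probability at least $1-\delta$,

$$L(\theta(k))\le(1-c\eta\lambda)^kL(\theta(0))\qquad\text{for all }k.$$

For every data set, $\Lambda\le\min\{Cn\ell/\lambda,\ C_{n,\sigma}\}$, where $C_{n,\sigma}$ depends only on $n$ and $\sigma$.

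The two bounds on $\Lambda$ give the widths $\tilde O(n^2/\lambda^2)$ and, for fixed $n$, $\tilde O(1/\lambda)$. The iteration count $\tilde O((n/\lambda)\log(1/\varepsilon))$ does not depend on $H$.

The exponent one of $1/\lambda$ is optimal for weights that keep their initial scale. Take two nearby inputs with labels $\pm1$, so that $\lambda\asymp\Delta^2$ by (10) below. A network with $\|a\|,\|W^{(h)}\|_2=O(\sqrt m)$ is $O(\sqrt m)$-Lipschitz in $x$. It can fit these labels only if $m\gtrsim1/\lambda$. To go further in this regime, one must use the labels.

## 6 Convergence Result with Label-Dependent Width

We first define versions of $v^\top Kv$, $\lambda$ and $y^\top K^{-1}y$ that discount neurons rarer than a fraction $p$.

**Definition 6.1.** For $p\in(0,1/2]$, let

$$N_p(v)=\max\big\{t\ge0:\ \mathbb E\min(\langle v,\xi\rangle^2,\,t^2/p)\ge t^2\big\},$$

$$\lambda_p=\inf_{\|v\|=1}N_p(v)^2,\qquad R_p(y)=\sup_{v\ne0}\frac{|\langle v,y\rangle|}{N_p(v)}.$$

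The function $N_p$ is homogeneous and increases to $\sqrt{v^\top Kv}$ as $p\downarrow0$. Directly from the definition,

$$\mathbb P(|\langle v,\xi\rangle|\ge t)\ge p\quad\Longrightarrow\quad N_p(v)\ge\sqrt p\,t.\tag{3}$$

**Proposition 6.1.** For all $p\le1/2$ we have $\lambda_p\ge\lambda_{1/2}\ge\exp(-\ell^C)$.

**Theorem 6.1 (Main theorem).** Suppose that, for some $p\in(0,1/2]$,

$$pm\ \ge\ \ell^C\mathcal R^2,\qquad\text{where}\quad\mathcal R^2=n+\min\Big\{\frac n{\lambda_p},\ \kappa^2m+R_p(y)^2\Big\}.\tag{4}$$

Then, with probability at least $1-\delta$, the iterates (2) converge to a point of zero loss, and for all $k\ge1$

$$L(\theta(k))\le\min\Big\{(1-c\eta\lambda_p)^kL(\theta(0)),\ \frac m{\eta k}\Big\}.$$

The term $n$ in $\mathcal R^2$ pays for a net of the residual directions and for the initial loss. The minimum bounds the squared length of the trajectory. If its second entry is used, the least eigenvalue appears in (4) only through $\ell$. The linear rate may be slow, but the second bound on the loss does not involve the eigenvalue.

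The main step is the following statement about the landscape.

**Theorem 6.2 (Uniform lower bound).** Let $\rho\ge1$ and $pm\ge\ell^C(\rho^2+n)$. With probability at least $1-\delta/2$,

$$\|\Phi(W)^\top v\|\ge cN_p(v)\qquad\text{for all }W\in\mathbb B(W(0),\rho)\text{ and all }v\in\mathbb R^n.$$

## 7 Convergence Result for Smooth Targets

**Theorem 7.1 (Fixed dimension).** Suppose $y_i=f^*(x_i)$, where

$$f^*(x)=\int\big(\sigma(w^\top x)-\sigma(0)\big)\,d\mu(w)\tag{5}$$

and $\mu$ is a signed measure on $\mathbb B(0,\beta)$ of total variation at most $V$. There is $C'=C'(\sigma,Y,d,\beta)$ such that, if

$$m\ge\ell^{C'}(n+V^2)\qquad\text{and}\qquad\kappa\le\ell^{-C'},$$

then the conclusions of Theorem 6.1 hold for some $p\ge\ell^{-C'}$.

No assumption is made on the inputs beyond $\Delta>0$. For softplus, the target class and the logarithm can be made explicit.

**Proposition 7.1.** Let $\sigma$ be softplus.

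1. Every sum of a linear function and an even real-analytic function on the unit sphere has the form (5).
2. Every data set satisfies $\log(1/\lambda)\le Cn\log(n/\Delta)$.

Hence, for each such target and $\kappa\le m^{-1/2}$, width

$$m=\big(n\log(nH/(\Delta\delta))\big)^{O(1)}$$

suffices for convergence to zero loss. Evenness can be dropped by using the inputs $(x_i,1)/\sqrt2$. Indeed, a real-analytic function on a closed analytic submanifold of Euclidean space extends to the whole space (Cartan, 1957). Apply this to the two spheres $\pm\{(x,1)/\sqrt2:\|x\|=1\}$, and take the even part of the extension.

In contrast, every width bound that grows like a power of the inverse eigenvalue is superpolynomial here. This is a known feature of smooth kernels (Belkin, 2018).

**Proposition 7.2.** Fix $d$, $H$ and $b>0$. Every data set satisfies $\max\{\lambda,\lambda_0\}\le C_{d,H,b}\,n^{-b}$.

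The exponent in Theorem 7.1 depends on $d$. For a random teacher this dependence disappears.

**Theorem 7.2 (Any dimension).** Let $y_i=\sum_{l=1}^{m_*}b_l\,\sigma(w_l^{*\top}x_i)$, with fixed coefficients satisfying $\sum_lb_l=0$ and $\sum_l|b_l|\le1$. Let the $w_l^*\sim N(0,I_d)$ be independent of each other and of $\theta(0)$. If

$$m\ge\ell^C(nm_*/\delta)^2\qquad\text{and}\qquad\kappa^2\le\frac{\delta}{nm_*\ell^C},$$

then the conclusions of Theorem 6.1 hold with $p=\delta/(8nm_*)$ and with probability at least $1-3\delta$. The constants depend only on $\sigma$.

## 8 Conclusion

Convergence to zero loss can be proved without keeping the Gram matrix within its least eigenvalue of a fixed limit. For smooth targets, this reduces the dependence of the width on the eigenvalue from polynomial to polylogarithmic. Three questions remain.

1. We have not proved the polylogarithmic bounds for $\kappa=1$. There our second path-length estimate exceeds the available radius by logarithmic factors.
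2. Can the exponent in Theorem 7.1 be made independent of $d$?
3. Lemma E.1 does not refer to an architecture. It may also apply to convolutional and fully connected networks.

# Appendix

Only the restriction of $W^{(1)}$ to the span of the inputs affects the network or changes during training. We may therefore assume $d\le n\le m$ wherever convenient. We use that a standard Gaussian matrix with at most $m$ rows and columns has operator norm at most $3\sqrt m$, except with probability $e^{-m/2}$.

## A Proofs for Section 6

To handle complex weights, compose $\sigma$ with the nearest-point projection onto the strip $|\mathrm{Im}\,z|\le s/2$. This clipped activation is Lipschitz on $\mathbb C$ and equals $\sigma$ on $\mathbb R$. Let $z_i^{(h)}=W^{(h)}x_i^{(h-1)}$, with $x_i^{(0)}=x_i$, be the preactivations of the clipped network.

Let $\mathcal O$ be the open set of complex $W$ for which all preactivation entries have $|\mathrm{Im}|<s/2$. It contains all real $W$, and $\Phi$ is holomorphic on it. Let $\mathcal U=\{W\text{ complex}:\max_h\|W^{(h)}\|_2\le8\sqrt m\}$.

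**Lemma A.1 (Smoothness).** On $\mathcal U$ we have $\|x_i^{(h)}\|\le C$, and $z_i^{(h)}$ is $C$-Lipschitz in $W$. For real $W\in\mathcal U$ and $\|a\|\le8\sqrt m$, we have $\|\nabla f(\theta,x_i)\|\le C$ and $\|\nabla^2f(\theta,x_i)\|_2\le C$.

**Lemma A.2 (One direction).** Let $c_1=\sqrt{c_\sigma/32}$. For every $v\neq0$,

$$\mathbb P\big(\|\Phi(W(0))^\top v\|\le c_1N_p(v)\big)\le He^{-pm/252}.$$

**Lemma A.3 (Complex directions).** Let $CHm^2\le B\le e^{cm}$ and $\tau=c/\sqrt{\log B}$. Fix a real $W$ with $\max_h\|W^{(h)}\|_2\le4\sqrt m$. Let $G=G_1+\mathrm iG_2$, where $G_1,G_2$ are independent standard Gaussian arrays. With probability at least $1-B^{-150}$, we have $W+\zeta G+E\in\mathcal O\cap\mathcal U$ for all complex $\zeta,E$ with $|\zeta|\le\tau$ and $\|E\|\le1/B$.

These lemmas are proved in Appendix C.

**Proof of Theorem 6.2.** Take $B=\exp(\ell^{C_1})$ with $C_1$ large, and take $\tau$ from Lemma A.3. For a unit vector $v$, define

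$$\psi(W)=\frac{2\rho^2}{c_1^2N_p(v)^2}\sum_{j=1}^m(\Phi(W)^\top v)_j^2.$$

The width assumption gives $\rho\le\sqrt m/2$ and $B\le e^{cm}$. By Lemma A.1 and Proposition 6.1, $|\psi|\le Cmn/\lambda_p<B$ on $\mathcal O\cap\mathcal U$. Lemma A.3 thus verifies the hypothesis of Lemma E.1 for $U=\{W\text{ real}:\max_h\|W^{(h)}\|_2\le4\sqrt m\}$.

Except with probability $He^{-m/2}$, we have $\mathbb B(W(0),2\rho)\subset U$. Put $k_0=\lceil C(\rho^2+n)\log^5B\rceil$. By Lemmas E.1 and A.2, the probability that this inclusion holds and

$$\min_{W\in\mathbb B(W(0),\rho)}\|\Phi(W)^\top v\|\le c_1N_p(v)/\sqrt2\tag{6}$$

is at most $3B^{4k_0}He^{-pm/252}+e^{-k_0}\le2e^{-k_0}$.

Partition the unit sphere into at most $B^n$ cells of diameter at most $c\sqrt{\lambda_p/n}$. In each cell choose a point $v'$ where $N_p$ is at least half its supremum over the cell. With probability at least $1-\delta/2$, the inclusion holds and (6) fails for every chosen point. Since $\|\Phi\|_2\le C\sqrt n$ on $U$, every $v$ in the cell of $v'$ then satisfies

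$$\|\Phi(W)^\top v\|\ge\frac{c_1N_p(v)}{2\sqrt2}-C\sqrt n\,\|v-v'\|\ge\frac{c_1}4N_p(v).\qquad\square$$

**Proof of Theorem 6.1.** Let $\rho=\ell^{C_2}\mathcal R$, with $C_2$ chosen below. If the exponent in (4) is large enough, Theorem 6.2 applies and $\rho\le\sqrt m/2$. Write $L_k=L(\theta(k))$ and $b_k=\|\nabla L(\theta(k))\|$. With probability at least $1-\delta$, the conclusion of Theorem 6.2 holds together with

$$\max_h\|W^{(h)}(0)\|_2\le3\sqrt m,\qquad\|a(0)\|\le2\kappa\sqrt m,\qquad L_0\le Cn\log(1/\delta).$$

The last bound follows from Gaussian concentration in $a(0)$ and $\|\Phi\|\le C\sqrt n$. It is the only use of the label bound, and $\|y\|^2\le Cn\log(1/\delta)$ would suffice.

Suppose that $\theta(0),\dots,\theta(k_*)$ lie in $\mathbb B(\theta(0),\rho)$. Put

$$\Pi=\eta\sum_{k\le k_*}b_k,\qquad S=\eta\sum_{k\le k_*}L_k.$$

We show that $\Pi\le\rho$, which closes the induction on $k_*$.

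*Descent.* If $L_k\le L_0$, then step $k$ has length at most $C\eta\sqrt{nL_0}\le1$. Along it, Lemma A.1 gives $\|r\|\le\sqrt{2L_0}+C\sqrt n$ and $\|\nabla^2L\|_2\le Cn+C\sqrt n\|r\|\le1/\eta$. Hence, successively for $k\le k_*$,

$$L_{k+1}\le L_k-\eta b_k^2/2.\tag{7}$$

Also $b_k\ge\|\Phi^\top r(k)\|\ge cN_p(r(k))$. With $\alpha=c\lambda_p$ and $R=R_p(y)$, this gives

$$b_k^2\ge2\alpha L_k,\qquad|\langle r(k),y\rangle|\le CRb_k.\tag{8}$$

*First length bound.* By (7) and (8), $L_{k+1}\le(1-\eta\alpha)L_k$ and $\sqrt{L_k}-\sqrt{L_{k+1}}\ge\eta b_k\sqrt{\alpha/8}$. Therefore

$$\eta\sum_{k=j}^{k_*}b_k\le\sqrt{8L_j/\alpha}.\tag{9}$$

In particular, $\Pi^2$ and $S$ are both at most $8L_0/\alpha\le\ell^Cn/\lambda_p$.

*Second length bound.* Since $\langle a,\nabla_aL\rangle=2L+\langle r,y\rangle$, (8) yields

$$\|a(k+1)\|^2\le\|a(k)\|^2-4\eta L_k+CR\eta b_k+\eta^2b_k^2.$$

Summing and using (7) gives $4S\le4\kappa^2m+CR\Pi+2L_0$. Summation by parts in (7) gives

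$$\sum_{k\le k_*}\big(1+\eta(k+1)\big)\,\eta b_k^2\le2(L_0+S).$$

Let $J=\lceil(\eta\alpha)^{-1}\log(1+8L_0/\alpha)\rceil$. By (9), the steps with $k\ge J$ have total length at most $1$. Cauchy–Schwarz on the other steps gives

$$\Pi\le1+\sqrt{2(L_0+S)\log(1+\eta J)}.$$

By Proposition 6.1, $\log(1+\eta J)\le\ell^C$. Substituting the bound on $S$ and solving the quadratic inequality shows that $\Pi^2$ and $S$ are both at most $\ell^C(n+\kappa^2m+R^2)$.

Together, the two bounds give $\max\{\Pi^2,S\}\le\ell^C\mathcal R^2$, with an exponent independent of $C_2$. Choose $C_2$ so that this is at most $\rho^2$. The induction closes. The path has finite length, so it converges, and the limit has zero loss. Finally, $\eta kL_k\le S\le\rho^2\le m$ for $k\le k_*$, because the loss is nonincreasing. $\square$

## B Proofs for Sections 5 and 7

Let $\hat\sigma_j$ be the coefficients of $\sigma$ in the orthonormal Hermite basis, and let $T_j=\sum_iv_ix_i^{\otimes j}$. Then

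$$v^\top Kv=\mathrm{Var}\,g_v=\sum_{j\ge1}\hat\sigma_j^2\,\|T_j\|^2.\tag{10}$$

**Proof of Theorem 5.1.** Let $X=\langle v,\xi\rangle$ with $\|v\|=1$, and let $p=1/(2\Lambda)$. Apply $\min(X^2,b^2)\ge X^2-X^4/(4b^2)$ with $b^2=\Lambda\mathbb EX^2$. This gives $N_p(v)^2\ge\mathbb EX^2/2$. So $\lambda_p\ge\lambda/2$, and Theorem 6.1 applies.

The variable $X$ is a centered $C\sqrt n$-Lipschitz function of $(w,w')$. Splitting at $X^2=Cn\ell$ and using Gaussian concentration gives $\mathbb EX^4\le Cn\ell\,\mathbb EX^2+\lambda^2$. Hence $\Lambda\le Cn\ell/\lambda$.

For the other bound, the even and odd parts of $g_v$ are uncorrelated, so we may treat them separately. Let $\tilde\sigma$ be the even or odd part of $\sigma$, and let $\tilde g$ be the corresponding part of $g_v$. If $\tilde\sigma$ is a polynomial, it is affine and $\tilde g$ is Gaussian or constant. Otherwise choose $j\ge2n$ of the same parity with $\hat\sigma_j\ne0$.

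For each $w$, interpolate $\tilde\sigma$ at the nodes $\pm w^\top x_i$ by a polynomial $\sum_{l<2n}q_lz^l$ of that parity. Newton's formula gives $|q_l|\le C_{n,\sigma}(1+\|w\|)^{2n}$, and $\tilde g(w)=\sum_lq_l\langle T_l,w^{\otimes l}\rangle$. As $T_l$ is a trace of $T_{l+2}$, we have $\|T_l\|\le\sqrt n\|T_{l+2}\|$. Therefore $\|\tilde g\|_{L^4}\le C_{n,\sigma}\|T_j\|\le C_{n,\sigma}\sqrt{\mathrm{Var}\,\tilde g}$. $\square$

**Proof of Theorem 7.1.** Let $\varepsilon=\sqrt{\lambda_{1/2}}$. Since $\sigma$ is analytic in a strip, some polynomial $q$ of degree $D\le C_\beta\ell^C$ approximates it to within $\varepsilon/\sqrt n$ on $[-\beta,\beta]$. For a unit vector $v$, put $P(w)=\sum_iv_iq(w^\top x_i)$. Then $|P-g_v|\le\varepsilon$ on $\mathbb B=\mathbb B(0,\beta)$.

Let $\omega=\max_{\mathbb B}P-\min_{\mathbb B}P$. Kellogg's inequality $\max_{\mathbb B}\|\nabla P\|\le D^2\max_{\mathbb B}|P|/\beta$, applied after subtracting a constant, gives $\|\nabla P\|\le D^2\omega/\beta$ on $\mathbb B$.

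Shrink $\mathbb B$ by the factor $1/(8D^2)$ about a maximizer of $P$, and likewise about a minimizer. On each resulting ball, $P$ varies by at most $\omega/4$. Each has Gaussian measure at least $c_{d,\beta}D^{-2d}$. So $|g_v(w)-g_v(w')|\ge\omega/2-2\varepsilon$ with probability at least $p:=c_{d,\beta}^2D^{-4d}$, and we may assume $p\le1/2$.

By (3) and $\varepsilon\le N_p(v)$,

$$\max_{\mathbb B}g_v-\min_{\mathbb B}g_v\le\omega+2\varepsilon\le9N_p(v)/\sqrt p.$$

Since $\langle v,y\rangle=\int(g_v(w)-g_v(0))\,d\mu$, we get $R_p(y)\le9V/\sqrt p$. Condition (4) follows for $C'$ large. $\square$

**Proof of Theorem 7.2.** Let $\xi^*,\xi_1,\dots,\xi_J$ be independent copies of $\xi$, with $J=\lfloor1/(2p)\rfloor$. The leverage score of $\xi^*$ is

$$\sup_v\frac{\langle v,\xi^*\rangle^2}{\langle v,\xi^*\rangle^2+\sum_j\langle v,\xi_j\rangle^2}.$$

The $J+1$ scores are exchangeable and sum to at most $n$. So this score exceeds $1/2$ with probability at most $2n/(J+1)\le4np$.

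Condition on a value of $\xi^*$ with $R_p(\xi^*)>p^{-1/2}$. Then some $v$ satisfies $\mathbb E\min(\langle v,\xi\rangle^2/\langle v,\xi^*\rangle^2,1)<p$. By Markov's inequality, $\sum_j\langle v,\xi_j\rangle^2<\langle v,\xi^*\rangle^2$ with probability at least $1/2$, and then the score exceeds $1/2$. Consequently $\mathbb P(R_p(\xi^*)>p^{-1/2})\le8np$.

Now $y=\sum_{l\ge2}b_l(\phi(w_l^*)-\phi(w_1^*))$, and $R_p$ is a norm. A union bound gives $R_p(y)\le\sqrt{2/p}$ with probability at least $1-\delta$. Gaussian concentration gives $\|y\|^2\le Cn\log(1/\delta)$ with probability at least $1-\delta$. On these events, the proof of Theorem 6.1 applies. $\square$

**Proof of Proposition 7.1(1).** By the Funk–Hecke formula, the kernel $\sigma(\beta\omega^\top x)$ on the unit sphere acts on harmonics of degree $2j$ as multiplication by a scalar $e_j$. Let $u=\omega_1^2$, with $\omega$ uniform on the sphere. By the product formula for $\cosh$, the even part of $\sigma(\beta\omega_1)$ is

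$$F(u)=\log2+\sum_{k\ge0}\log(1+u/\epsilon_k^2),\qquad\epsilon_k=(2k+1)\pi/\beta.$$

The density of $u$ is proportional to $u^{-1/2}(1-u)^{(d-3)/2}$. Rodrigues' formula for this weight and $j$ integrations by parts give, for $j\ge1$,

$$e_j=\frac{\mathbb E[F^{(j)}(u)u^j(1-u)^j]}{(\frac{d-1}2)_j}=\frac{(-1)^{j-1}(j-1)!}{(\frac{d-1}2)_j}\sum_k\mathbb E\Big(\frac{u(1-u)}{u+\epsilon_k^2}\Big)^j,$$

where $(\cdot)_j$ is the rising factorial. Keep only $k=0$ and $u\in[\epsilon_0,2\epsilon_0]$. For $\beta>3\pi$ this yields $|e_j|\ge c_{d,\beta}\,j^{-d}(1-3\pi/\beta)^j$.

The harmonic components $f_{2j}$ of a real-analytic function decay geometrically in $L^2$ (Seeley, 1969). For large $\beta$, the series $\sum_{j\ge1}f_{2j}/e_j$ therefore converges in $L^2$. It is the density of a measure on the sphere of radius $\beta$ that represents $\sum_{j\ge1}f_{2j}$. Constants come from the uniform measure, since $e_0>\sigma(0)$. Linear functions come from $\sigma(z)-\sigma(-z)=z$. $\square$

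## C Analysis of Random Initialization

**Proof of Lemma A.1.** We have $\|x^{(1)}\|\le C$ and $\|x^{(h)}\|\le(1+C/H)\|x^{(h-1)}\|+C/H$. Hence $\|x^{(h)}\|\le C$.

Let a dot denote either a difference between two points of $\mathcal U$, or a derivative along a real line. Then

$$\|\dot z^{(h)}\|\le C\|\dot W\|+8\sqrt m\|\dot x^{(h-1)}\|,\qquad\|\dot x^{(h)}\|\le\|\dot x^{(h-1)}\|+\frac C{H\sqrt m}\|\dot z^{(h)}\|.$$

For $h=1$ the factor $1/H$ is absent and $\dot x^{(0)}=0$. It follows that $\|\dot x^{(h)}\|\le C\|\dot W\|/\sqrt m$ and $\|\dot z^{(h)}\|\le C\|\dot W\|$.

Along a real line with $\|\dot W\|\le1$, and with the same convention for $h=1$,

$$\|\ddot z^{(h)}\|\le2\|\dot x^{(h-1)}\|+8\sqrt m\|\ddot x^{(h-1)}\|,\qquad\|\ddot x^{(h)}\|\le\|\ddot x^{(h-1)}\|+\frac{C(\|\ddot z^{(h)}\|+\|\dot z^{(h)}\|^2)}{H\sqrt m}.$$

So $\|\ddot x^{(h)}\|\le C/\sqrt m$. Differentiating $a^\top x^{(H)}$ gives the remaining claims. $\square$

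**Proof of Lemma A.2.** Put $t=N_p(v)$, $M=\lfloor m/2\rfloor$ and $Z^{(h)}=\sqrt m\sum_iv_ix_i^{(h)}$. For a frequency $\omega$, define

$$D_j^{(h)}=\omega\big(Z^{(h)}_{2j}-Z^{(h)}_{2j-1}\big),\qquad S_h=\sum_{j\le M}\big(1-\cos D_j^{(h)}\big).$$

The $D_j^{(1)}$ are independent copies of $\omega\sqrt{2c_\sigma}\langle v,\xi\rangle$. Average over $0\le\omega\le\sqrt{p/(2c_\sigma)}/t$, and use $1-\frac{\sin x}x\ge\frac17\min(x^2,1)$. By the definition of $t$, some $\omega$ in this range has $\mathbb E(1-\cos D_1^{(1)})\ge p/7$. Fix it. Since $e^{-x/4}\le1-x/6$ on $[0,2]$, we get $\mathbb Ee^{-S_1/4}\le e^{-pM/42}$.

For $h\ge2$, condition on the earlier layers. The coordinates of $Z^{(h)}-Z^{(h-1)}$ are then i.i.d. So the increments $\zeta_j=D_j^{(h)}-D_j^{(h-1)}$ are i.i.d. and symmetric, with $\chi=\mathbb E\cos\zeta_j\in[0,1]$. The variables $X_j=\cos D_j^{(h)}-\cos D_j^{(h-1)}$ satisfy

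$$\mathbb EX_j=-(1-\chi)\cos D_j^{(h-1)},\qquad\mathbb EX_j^2\le\mathbb E|e^{\mathrm i\zeta_j}-1|^2=2(1-\chi).$$

Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain

$$\mathbb E[e^{-S_h/4}\mid\text{earlier layers}]\le\exp\Big(-\tfrac14\big[\chi S_{h-1}+(1-\chi)\tfrac M2\big]\Big)\le e^{-S_{h-1}/4}+e^{-M/8}.$$

Hence $\mathbb Ee^{-S_H/4}\le He^{-pM/42}$, and $\mathbb P(S_H\le pM/21)\le He^{-pM/84}$.

Finally, $S_H\le\omega^2m\|\Phi^\top v\|^2$ and $M\ge m/3$. The event in the lemma therefore implies $S_H\le pm/64\le pM/21$. $\square$

**Proof of Lemma A.3.** Let $\mathcal G=\{G:\max_h\|G^{(h)}\|_2\le6\sqrt m\}$. This set is invariant under $G\mapsto e^{\mathrm i\varphi}G$, and its complement has probability at most $2He^{-m/2}$. For $G\in\mathcal G$, all the points in the lemma lie in $\mathcal U$.

Fix one entry $z$ of one preactivation. By Lemma A.1, the map $G\mapsto z(W+\tau G)$ is $C\tau$-Lipschitz on $\mathcal G$. Extend it to a $C\tau$-Lipschitz function on the whole space, and let $\bar m_z$ be the mean of the extension.

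Each $e^{\mathrm i\varphi}G$ has the law of $G$. Apply Gaussian concentration to all $nmH$ entries and to a grid of angles of spacing $1/B$. Between grid points the error is at most $C\tau\|G\|/B\le C\tau$. If the constant in $\tau$ is small, then with probability at least $1-B^{-150}$ we have $G\in\mathcal G$ and

$$|z(W+\zeta G)-\bar m_z|\le s/8\qquad\text{for all entries }z\text{ and all }|\zeta|=\tau.\tag{11}$$

On this event we induct on the layer. Suppose the earlier preactivations have $|\mathrm{Im}|\le s/4$ for $|\zeta|\le\tau$. Then clipping is inactive in those layers, so each entry $z$ of the next layer is holomorphic in $\zeta$. By the maximum principle, (11) holds on the whole disc. As $z(W)$ is real, $|\mathrm{Im}\,z|\le s/4$ on the disc.

Adding $E$ changes each preactivation by at most $C/B<s/4$. $\square$

## D Full Rankness of the Gram Matrices

**Positivity of $\lambda$ and proof of Proposition 7.1(2).** For $l\ne i$, choose a unit vector $e_{il}\perp x_l$ with $\langle e_{il},x_i\rangle\ge\Delta$. For $j\ge n-1$, pairing $T_j$ with $x_i^{\otimes(j-n+1)}\otimes\bigotimes_{l\ne i}e_{il}$ gives $\|T_j\|\ge|v_i|\Delta^{n-1}$. By (10),

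$$\lambda\ge\frac{\Delta^{2n}}n\sum_{j\ge n}\hat\sigma_j^2>0.$$

For softplus, $\sigma''$ has Fourier transform $\pi\omega/\sinh\pi\omega$. For even $j\ge2$ this gives

$$\sqrt{j!}\,|\hat\sigma_j|=|\mathbb E\sigma^{(j)}(z)|=\frac1{2\pi}\int\frac{\pi\omega}{\sinh\pi\omega}\,\omega^{j-2}e^{-\omega^2/2}\,d\omega\ge c.$$

Take the even $j$ in $\{n,n+1\}$. $\square$

**Proof of Proposition 7.2.** For a Gaussian pair $(u,u')$, the $j$-th derivative of $\mathbb E\sigma(u)\sigma(u')$ in the covariance is $\mathbb E\sigma^{(j)}(u)\sigma^{(j)}(u')$. Hence both $K$ and the matrix in Definition 6.1 of Du et al. have entries $F(x_i^\top x_l)$, with $F\in C^\infty[-1,1]$.

By Jackson's theorem, for every $t$ the function $F$ is within $C_tD^{-t}$ of a polynomial of degree $D$. The matrix of that polynomial has rank at most $(D+1)^d$. Choose $D\asymp n^{1/d}$ with $(D+1)^d<n$. The least eigenvalue is then at most $nC_tD^{-t}$. $\square$

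**Proof of Proposition 6.1.** Fix a unit vector $v$, and put $\ell_0=\log(C_0n/\lambda)$ with $C_0$ large. We find $t\ge\exp(-\ell_0^C)$ such that $\mathbb P(|g_v(w)-g_v(w')|>t)\ge1/2$. By (3), this suffices.

Suppose this inequality fails for the $t\le1$ chosen below. Then there is a real $b$ with $\mathbb P(|g_v(w)-b|\le t)>1/2$. The event $\mathcal E=\{\max_i|w^\top x_i|\le\ell_0\}$ fails with probability at most $2ne^{-\ell_0^2/2}$. In particular $|b|\le C\sqrt n\,\ell_0$. With $M=C\sqrt n\,\ell_0$ and $w\in\mathcal E$, the function

$$F_w(\zeta)=(g_v(\zeta w)-b)/M$$

is holomorphic and bounded by $1$ on $\{|\zeta|<s/\ell_0\}\cup\{|\mathrm{Im}\,\zeta|<s\,\mathrm{Re}\,\zeta,\ |\zeta|<2\}$.

Let $I=[1,1+c/\sqrt n]$. Apply Lemma E.2 along a chain of $O(\log\ell_0)$ discs with positive centers and radii proportional to their centers, and to one disc centered at $0$. A step starting from $I$ has $\alpha\asymp n^{-1/2}$, and the other steps have $\alpha\asymp1$. This gives $\vartheta=\ell_0^{-C}$ with two properties.

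- (i) If $|F_w|\le\varepsilon$ on one eighth of $I$, then $|F_w|\le C\varepsilon^\vartheta$ for $|\zeta|\le c/\ell_0$.
- (ii) If $|F_w|\le\varepsilon$ for $|\zeta|\le\ell_0^{-4}$, then $|F_w(1)|\le C\varepsilon^\vartheta$.

Choose $J=\lceil\ell_0^2/\vartheta\rceil$ and $t=2^{-J/\vartheta}$. For $\zeta\in I$, the laws of $\zeta w$ and $w$ are within total variation $1/8$, because $d\le n$. By Fubini's theorem, with probability at least $1/8$ we have $w\in\mathcal E$ and $|F_w|\le t$ on one eighth of $I$.

The $j$-th Taylor coefficient $P_j(w)$ of $F_w$ at $0$ is a polynomial of degree at most $j$ in $w$. By (i), $|P_j(w)|\le C2^{-J}(C\ell_0)^j$ with probability at least $1/8$.

Theorem 8 of Carbery and Wright (2001) states that, for a polynomial $P$ of degree at most $j$ in Gaussian variables, $q\ge1$ and $\varepsilon>0$,

$$\big(\mathbb E|P|^{q/j}\big)^{1/q}\,\mathbb P(|P|\le\varepsilon)\le Cq\,\varepsilon^{1/j}.$$

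Take $q=\ell_0^2$ and apply Markov's inequality. Except with probability $Je^{-\ell_0^2}$, we get $|P_j(w)|\le C2^{-J}(C\ell_0^3)^j$ for all $j\le J$. For $j>J$ we have $|P_j(w)|\le(\ell_0/s)^j$ on $\mathcal E$. Summing the series gives $|F_w|\le C2^{-J}$ for $|\zeta|\le\ell_0^{-4}$.

By (ii), $|g_v(w)-b|\le CM2^{-\ell_0^2}$, except with probability $(J+2n)e^{-\ell_0^2/2}$. Since $\|g_v-b\|_{L^4}\le CM$,

$$\mathrm{Var}\,g_v\le CM^2\big(4^{-\ell_0^2}+\sqrt{J+2n}\;e^{-\ell_0^2/4}\big)<\lambda$$

when $C_0$ is large. This contradicts the definition of $\lambda$. $\square$

## E Useful Technical Lemmas

Constants in this section are absolute.

**Lemma E.1 (Gaussian tube inequality).** Let $B\ge C\nu$, $\tau\in(0,1]$ and $\rho\ge1$. Let $\psi$ be holomorphic on an open set $\mathcal O\subset\mathbb C^\nu$ containing $\mathbb R^\nu$, and nonnegative on $\mathbb R^\nu$. Call $g\in\mathbb C^\nu$ *good for $x$* if

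$$\{x+\zeta g+e:\ \zeta\in\mathbb C,\ |\zeta|\le\tau,\ e\in\mathbb C^\nu,\ \|e\|\le1/B\}\subset\mathcal O\cap\{|\psi|<B\}.$$

Let $U\subset\mathbb B(0,B)\subset\mathbb R^\nu$ be closed. Suppose that, for each $x\in U$ and independent $g_1,g_2\sim\gamma$, the vector $g_1+\mathrm ig_2$ is good for $x$ with probability at least $1-B^{-150}$. Then every integer $k_0\ge C\rho^2\tau^{-4}\log^3B$ satisfies

$$\gamma\Big\{w:\ \mathbb B(w,2\rho)\subset U,\ \min_{\mathbb B(w,\rho)}\psi\le\rho^2\Big\}\le3B^{4k_0}\,\gamma\{\psi\le2\rho^2\}+e^{-k_0}.$$

**Proof.** *Step 1: change of variables.* For $w$ in the set on the left, let $x$ minimize $\psi(x)+\frac12\|x-w\|^2$ over $\mathbb R^\nu$. The minimum is at most $\frac32\rho^2$. So $w=x+\nabla\psi(x)$, with $x$ in

$$A=\{x\in U:\ \psi(x)\le2\rho^2,\ \|\nabla\psi(x)\|\le2\rho\}.$$

By the area formula, the measure we want is at most

$$\int_A|\det(I+\nabla^2\psi)|\,e^{-\langle x,\nabla\psi\rangle}\,d\gamma.\tag{12}$$

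Let $G_k$ be a standard Gaussian $\nu\times k$ matrix, and let $S$ be symmetric. Diagonalizing $S$ and using Cauchy–Binet gives $\mathbb E\det(G_j^\top SG_j)=j!\,e_j(S)$, where $e_j(S)$ is the $j$-th elementary symmetric function of the eigenvalues. Expanding in principal minors then gives

$$\det(I+S)\,e^{-t}=\sum_{k\ge0}\frac1{k!}\,\mathbb E\det(G_k^\top SG_k-tI_k).$$

Thus (12) is at most $\sum_k\mathcal I_k$, where $x\sim\gamma$ is independent of $G=G_k$ and

$$\mathcal I_k=\frac1{k!}\,\mathbb E\big[\mathbf 1_A(x)\,|\det\mathcal H|\big],\qquad\mathcal H=G^\top\nabla^2\psi(x)G-\langle x,\nabla\psi(x)\rangle I_k.$$

*Step 2: small and very large $k$.* On $U$, Cauchy's estimates give $\|\nabla\psi\|\le B^2$ and $\|\nabla^2\psi\|_2\le2B^3$. The AM–GM inequality for singular values gives $|\det\mathcal H|\le(2B^3(1+\|G\|^2/k))^k$. The $L^{2k}$ norm of $\|G\|^2/k$ is at most $\nu+4$. Therefore

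$$(\mathbb E_G|\det\mathcal H|^2)^{1/2}\le B^{4k}\qquad(x\in U).\tag{13}$$

It follows that $\sum_{k\le k_0}\mathcal I_k\le3B^{4k_0}\gamma(A)$, and that $\mathcal I_k\le(e/B)^k$ for $k>B^5$. From now on let $k_0<k\le B^5$.

*Step 3: a random sphere.* Put $\Gamma=[x,G]$ and $F(u)=\psi(\Gamma u)$. For $u\in S^k$, define the spherical gradient and Hessian

$$V_F(u)=\nabla F-\langle u,\nabla F\rangle u,\qquad\mathcal H_F(u)=(\nabla^2F-\langle u,\nabla F\rangle I)\big|_{u^\perp}.$$

At the first basis vector $u_0$ we have $\mathcal H_F=\mathcal H$ and $V_F=(0,G^\top\nabla\psi(x))$. Let $Q=12\rho\sqrt{k\log B}$. Call $u$ *regular* if $\Gamma u\in A$ and

- (a) $\|\Gamma\|_2\le B^4$;
- (b) $\|V_F(u)\|\le Q$;
- (c) $\Gamma(f_1+\mathrm if_2)$ is good for $\Gamma u$, for at least half of the orthonormal pairs $(f_1,f_2)$ in $u^\perp$.

Given $x\in A$, each condition fails at $u_0$ with probability at most $B^{-10k}$. For (a) and (b) this is Gaussian concentration.

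For (c), take $q=\lfloor k/2\rfloor$ disjoint pairs from an independent random orthonormal basis of $u_0^\perp$. If (c) fails, then with probability at least $1/3$, at least $q/4$ of these pairs are not good. Given the basis, the images of the pairs are independent complex Gaussian vectors. So (c) fails with probability at most $3\cdot2^qB^{-150q/4}\le B^{-10k}$.

By (13) and Cauchy–Schwarz, the irregular case contributes at most $2B^{-k}$ to $\mathcal I_k$. Rotation invariance of $\Gamma$ now gives

$$\mathcal I_k\le2B^{-k}+\frac1{k!\,|S^k|}\,\mathbb E\int_{\text{regular }u}|\det\mathcal H_F(u)|\,du.\tag{14}$$

We bound this integral for each fixed $\Gamma$.

*Step 4: local polynomials.* Let $D=\lceil14\log_2B\rceil$. For $z\in\mathbb C^{k+1}$ with $\|z\|\le2$ and $\Gamma z\in\mathcal O$, let $P_z$ be the Taylor polynomial of $F$ of degree $D$ at $z$. Say that $z$ *serves* $u$ if the gradient and Hessian of $F-\mathrm{Re}\,P_z$, as a function on $\mathbb R^{k+1}$, have operator norm at most $1$ at $u$.

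Let $u$ be regular, let $(f_1,f_2)$ be a pair as in (c), and put $t=\tau/4$. We claim that $u$ is served by every

$$z=u+t(f_1+\mathrm if_2)+e',\qquad\|e'\|\le B^{-6}.\tag{15}$$

Indeed, for complex $\zeta,e$ with $|\zeta|\le2$ and $\|e\|\le B^{-6}$,

$$\Gamma\big(z+\zeta(u+e-z)\big)=\Gamma u+(1-\zeta)t\,\Gamma(f_1+\mathrm if_2)+e'',\qquad\|e''\|\le5B^{-2}.$$

So $F(z+\zeta(u+e-z))$ is holomorphic in $\zeta$ and bounded by $B$ on $|\zeta|\le2$. Evaluating its Taylor series at $\zeta=1$ gives $|F-P_z|(u+e)\le B2^{-D}\le B^{-13}$. Cauchy's estimates in $e$ prove the claim.

To measure the set of serving points, draw $z=u+t(h_1+\mathrm ih_2)$ with independent $h_1,h_2\sim N(0,I_{k+1}/k)$. Gram–Schmidt gives

$$h_1=\alpha_1u+\alpha_4f_1,\qquad h_2=\alpha_2u+\alpha_3f_1+\alpha_5f_2.$$

The pair $(f_1,f_2)$ is uniform and independent of the five coefficients, which are themselves independent. The first three are $N(0,1/k)$, and the last two are $\chi_k/\sqrt k$ and $\chi_{k-1}/\sqrt k$. Their densities are at least $c$ within $B^{-6}$ of $0,0,0,1,1$ respectively. Hence $z$ has the form (15) with probability at least $B^{-31}$.

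The density of $z$ is at most $(k/(2\pi t^2))^{k+1}$. The ball of radius $2$ in $\mathbb C^{k+1}$ has volume $(4\pi)^{k+1}/(k+1)!$. So the points serving $u$ occupy at least the fraction

$$B^{-31}(\tau^2/100)^{k+1}\tag{16}$$

of that ball.

*Step 5: Bézout's theorem.* Fix $z$, put $P=\mathrm{Re}\,P_z$, and let $E_z$ be the set of regular points served by $z$. On $E_z$ we have $\|V_P\|\le2Q$ and $\|\mathcal H_F-\mathcal H_P\|_2\le2\le Q$. If $s_j$ are the singular values of $\mathcal H_P$, then

$$|\det\mathcal H_F|\le\prod_j(s_j+Q)\le(\sqrt2Q)^k\prod_j(1+s_j^2/Q^2)^{1/2}.$$

The tangential part of $dV_P$ is $\mathcal H_P$. So the last product is at most the $k$-dimensional Jacobian of $\Theta(u)=(u,V_P(u)/Q)\in\mathbb R^{2k+2}$ on $S^k$. By Cauchy–Binet, this Jacobian is at most the sum of the Jacobians of the $\binom{2k+2}k\le4^{k+1}$ projections of $\Theta$ onto $k$ coordinates.

Each projection is a polynomial map of degree at most $D+1$. By Bézout's theorem, each value has at most $2(D+1)^k$ nondegenerate preimages on $S^k$. Each projection maps $E_z$ into the ball of radius $3$ in $\mathbb R^k$, whose volume is at most $3^k|S^k|$. The area formula gives

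$$\int_{E_z}|\det\mathcal H_F|\,du\le8\big(17Q(D+1)\big)^k|S^k|.$$

Average this over $z$, and use (16) in (14). With $k!\ge(k/e)^k$ we obtain

$$\mathcal I_k\le2B^{-k}+\frac{B^{32}}{\tau^2}\Big(\frac{C\rho\log^{3/2}B}{\tau^2\sqrt k}\Big)^k\le2B^{-k}+e^{-3k}.$$

Together with Step 2, this gives $\sum_{k>k_0}\mathcal I_k\le e^{-k_0}$. $\square$

The last lemma is a standard propagation-of-smallness estimate.

**Lemma E.2.** Let $z_0$ be real, and let $F$ be holomorphic with $|F|\le1$ on $|z-z_0|\le8r$. Suppose $|F|\le\varepsilon$ on a subset of $[z_0-r,z_0+r]$ of measure at least $2r\alpha$. Then $|F|\le C\varepsilon^{c/\log(2/\alpha)}$ on $|z-z_0|\le2r$.

**Proof.** We may assume $\varepsilon\le1$. Greedily choose $j+1$ points of the subset at mutual distance at least $r\alpha/(j+1)$. On the smaller disc, Lagrange's formula bounds the polynomial interpolating $F$ at these points by $\varepsilon(6e/\alpha)^j$. Hermite's contour formula bounds the interpolation error by $C(3/7)^j$. Take $j=\lfloor\log(1/\varepsilon)/(2\log(6e/\alpha))\rfloor$. $\square$
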